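\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathscr F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dM}{\,d\mathcal M}
\newcommand{\dl}{\,d\lambda}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}

\begin{document}

\title{A Short Proof of the Tang--Meng Representation Theorem for
Linear-Quadratic Control of Mean-Field Backward Stochastic Differential
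Equations with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the theorem of Tang and Meng on the linear
quadratic (LQ, for short) control of a mean-field backward stochastic
differential equation (MF-BSDE, for short) with jumps. As in their work, the
coefficients are deterministic and bounded, the weights are nonnegative, and
the control weights are uniformly positive. Firstly, the two Riccati equations
are solved directly as ordinary differential equations, by variation of
constants and a trace estimate. This removes the auxiliary forward control
problems and the two limiting procedures of the earlier proof. Secondly, one
integration by parts shows that a solution of the stochastic Hamilton system
gives the unique optimal control. Thirdly, such a solution is constructed by
one computation that covers means, fluctuations and both kinds of noise.
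Misprints in the original formulas are corrected.
\end{abstract}

\section{Introduction}

Control problems for backward stochastic differential equations arise when a
random terminal position is prescribed, as in the hedging of a contingent
claim. They are of mean-field type when the expectations of the state and of
the control enter the dynamics or the cost. In the LQ case the optimal control
is expressed through Riccati equations, and the main task is to show that these
equations have global solutions. They contain the unknown $P$ in terms of the
form $C(I+PN)^{-1}PC^\top$, and $P$ vanishes at the terminal time.

In 2001, Lim and Zhou \cite{LZ} solved the backward LQ problem with
deterministic coefficients and nonnegative weights by means of a forward
formulation and a limiting procedure. A version with jumps was studied by Zhang
\cite{Zh}. In 2013, Yong \cite{Y} treated the forward mean-field problem by
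separating the state into its mean and its fluctuation. In 2016, Li, Sun and
Xiong \cite{LSX} solved the backward mean-field problem with Brownian noise.
Their proof of Riccati solvability \cite[Theorem 4.1]{LSX} introduces a
two-parameter family of forward mean-field control problems and invokes the
Riccati theory of those problems. It then compares value functions, passes to
the limit in the first parameter, inverts the resulting matrices, and passes to
the limit in the second parameter. Later that year, Tang and Meng \cite{TM}
added Poisson jumps. Their main result \cite[Theorem 4.3]{TM} represents the
optimal control through two Riccati equations, an MF-BSDE and a forward
equation; for the solvability of the Riccati equations they refer to the
argument of \cite{LSX}. The later works of Sun, Wu and Xiong \cite{SWX} and of
Wang and Zhang \cite{WZ} allow indefinite weights, which are not considered
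here. They also proceed through forward problems and limits.

Our aim is to prove the theorem of Tang and Meng, including the solvability of
the Riccati equations, by a shorter route. The main point is that
\[
0\le (I+PN)^{-1}P\le P\qquad\text{whenever } P\ge0,\ N\ge0 .
\]
The left inequality keeps a local solution nonnegative, and the right one
prevents it from blowing up. No forward control problem, limit or inversion of
$P$ is needed. Moreover, since the optimal control is constructed explicitly,
we can dispense with the abstract existence theorem and the differentiation of
the cost in \cite[Section 3]{TM}. The only results quoted are the three
textbook facts (F1)--(F3) below, none of which concerns control, Riccati
equations or mean-field equations.

Several ingredients are borrowed. Reading a Riccati equation as a linear
equation along its own solution, in order to obtain positivity and bounds, is a
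classical device; see Wonham \cite{W} and Dieci and Eirola \cite{DE}. Our
observation is that, after a truncation, it applies directly to the equations
of the backward problem. The Hamilton system, the duality computation and the
decoupling relation are those of \cite{LZ,LSX,TM}; see also
\cite[Theorem 4.1]{SWX}. Mean-field coefficients are treated as operators in
\cite{ELN,WYY,Y}.

Two formulas in the statement of \cite[Theorem 4.3]{TM} are misprinted and are
false as printed. We prove the corrected statement, which is the one that the
derivation in \cite{TM} leads to (Remark \ref{rmk:misprints}). We also make
explicit two conditions on the jump weight that are used in \cite{TM} and
cannot be omitted (Remark \ref{rmk:ass}). Section 2 fixes the notation and
states the problem. Section 3 solves the Riccati equations. Section 4 solves
the Hamilton system and concludes with the main result, Theorem \ref{thm:main}.

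\section{Notations and Formulation of Problem}

\subsection{Notations}

Fix $0\le t<T$. A complete probability space $(\Omega,\F,\mathbb P)$ carries a
scalar Brownian motion $W$ and an independent Poisson random measure $\mu$ with
mark space $E$ and finite characteristic measure $\nu$. We put
$\tilde\mu(de,ds)=\mu(de,ds)-\nu(de)ds$ and write $\{\F_s\}$ for the completed
natural filtration of $W$ and $\mu$.

To treat both noises at once, adjoin a point $*$ to $E$. Let
$\Theta=E\cup\{*\}$, let $\lambda$ be $\nu$ plus a unit mass at $*$, and write
\[
g\dM=g(s,*)\,dW(s)+\int_E g(s,e)\,\tilde\mu(de,ds).
\]
For a $d$-dimensional Brownian motion one adjoins $d$ points, one for each
component, and the proofs are unchanged. We use the following notation.

\begin{itemize}
\item $|K|=\sqrt{\tr(KK^\top)}$: the norm of a matrix or vector $K$.
\item $S^n$, $S^n_+$: the symmetric, and the symmetric nonnegative definite,
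$n\times n$ matrices.
\item $L^2(\F_s)$: the square integrable $\F_s$-measurable random vectors in
$\R^n$.
\item $S^2_\F$: the adapted c\`adl\`ag processes $X$ with
$\E\sup_{t\le s\le T}|X(s)|^2<\infty$.
\item $M^2_\F$: the progressively measurable processes $f$ with
$\E\int_t^T|f|^2ds<\infty$.
\item $M^{\lambda,2}_\F$: the predictable processes $g(s,\theta)$ with
$\E\int_t^T\!\int_\Theta|g|^2\dl\,ds<\infty$.
\item $K\oplus K'$: for deterministic matrices $K,K'$ of the same size, the
operator
\[
(K\oplus K')x=K(x-\E[x])+K'\E[x]
\]
on square integrable random vectors. A matrix $K$ is identified with
$K\oplus K$.
\end{itemize}

The decomposition $x=(x-\E[x])+\E[x]$ is orthogonal in $L^2$, and $K\oplus K'$
is block diagonal with respect to it. Hence sums, products, inverses, adjoints
(denoted by $\top$) and inequalities of such operators are computed block by
block. In stochastic integrands and in formulas for predictable processes, a
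c\`adl\`ag process stands for its left limit.

We shall use three standard facts.

\medskip\noindent
\textbf{(F1)} (Ordinary differential equations; \cite[Section I.5]{H}.) Let
$b:[t,T]\times\R^l\to\R^l$ be locally bounded, measurable in $s$, and locally
Lipschitz in $x$ uniformly in $s$. Then $\dot x=b(s,x)$, with $x(T)$ given, has
a unique maximal absolutely continuous solution. If this solution is bounded,
it is defined on all of $[t,T]$.

\medskip\noindent
\textbf{(F2)} (Linear equations with jumps; \cite{S,TL}.) Let $a(s)$ and
$h(s,\theta)$ be deterministic measurable $n\times n$ matrices with
\begin{equation}\label{eq:bound}
\sup_{t\le s\le T}\Big(|a(s)|+\int_\Theta|h(s,\theta)|^2\dl\Big)<\infty .
\end{equation}
For $f\in M^2_\F$, $g\in M^{\lambda,2}_\F$, $\xi\in L^2(\F_T)$ and
$x\in L^2(\F_t)$, the equations
\begin{align}
dY&=\Big(aY+\int_\Theta hV\dl+f\Big)ds+V\dM, & Y(T)&=\xi,\label{eq:linB}\\
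dk&=(ak+f)\,ds+(hk+g)\dM, & k(t)&=x,\label{eq:linF}
\end{align}
have unique solutions $(Y,V)\in S^2_\F\times M^{\lambda,2}_\F$ and
$k\in S^2_\F$.

\medskip\noindent
\textbf{(F3)} (It\^o's product rule; \cite{S}.) If $X_i\in S^2_\F$ and
$dX_i=f_i\,ds+g_i\dM$ with $f_i\in M^2_\F$ and $g_i\in M^{\lambda,2}_\F$ for
$i=1,2$, then
\[
\E\langle X_1,X_2\rangle\Big|_t^T
=\E\int_t^T\Big(\langle f_1,X_2\rangle+\langle X_1,f_2\rangle
+\int_\Theta\langle g_1,g_2\rangle\dl\Big)ds .
\]

Solutions of stochastic equations are always understood in the spaces named in
(F2).

\subsection{Formulation of Problem}

The admissible controls are the predictable $\R^m$-valued processes in
$M^2_\F$; they form the set $\mathcal A[t,T]$. The state equation is
\begin{equation}\label{eq:state0}
\left\{\begin{aligned}
dY={}&\Big\{AY+\bar A\E[Y]+Bu+\bar B\E[u]+CZ+\bar C\E[Z]\\
&\quad+\int_E\big(DR+\bar D\E[R]\big)\nu(de)\Big\}ds
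+Z\,dW+\int_E R\,\tilde\mu(de,ds),\\
Y(T)={}&\xi,
\end{aligned}\right.
\end{equation}
where $Y$, $Z$ and $R$ take values in $\R^n$. The cost is
\begin{equation}\label{eq:cost0}
\begin{aligned}
J(t,\xi;u)=\E\Big[&\langle GY(t),Y(t)\rangle
+\langle\bar G\E[Y(t)],\E[Y(t)]\rangle\\
&+\int_t^T\Big(\langle QY,Y\rangle+\langle\bar Q\E[Y],\E[Y]\rangle
+\langle N_1Z,Z\rangle+\langle\bar N_1\E[Z],\E[Z]\rangle\\
&\qquad+\int_E\big(\langle N_2R,R\rangle
+\langle\bar N_2\E[R],\E[R]\rangle\big)\nu(de)\\
&\qquad+\langle N_3u,u\rangle+\langle\bar N_3\E[u],\E[u]\rangle\Big)ds\Big].
\end{aligned}
\end{equation}

\begin{pro}\label{pro}
Given $\xi\in L^2(\F_T)$, minimize $J(t,\xi;u)$ over $u\in\mathcal A[t,T]$.
\end{pro}

For every coefficient $K$ we put
\[
\hat K=K+\bar K,\qquad \mathbf K=K\oplus\hat K,
\qquad\text{so that}\qquad \mathbf Kx=Kx+\bar K\E[x].
\]

\begin{ass}\label{ass:1}
All coefficients are deterministic and measurable. The functions
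$A,B,C,Q,N_1,N_3$ of $s$, the function $N_2$ of $(s,e)$, and their barred
counterparts are bounded. So is
$s\mapsto\int_E(|D(s,e)|^2+|\bar D(s,e)|^2)\nu(de)$.
\end{ass}

\begin{ass}\label{ass:2}
The weights $G,\hat G,Q,\hat Q,N_i,\hat N_i$ $(i=1,2,3)$ are symmetric and
nonnegative definite a.e., and $N_3,\hat N_3\ge\delta I$ a.e.\ for some
$\delta>0$.
\end{ass}

After a change on null sets, we may suppose that these conditions hold
everywhere.

\begin{rmk}\label{rmk:ass}
These are the hypotheses of \cite{TM}, with two points made explicit. In all
examples in this paper, $n=m=1$, $t=0$, and unspecified coefficients vanish.

(a) The condition $N_2\ge0$ is missing from the list in
\cite[Assumption 2.2]{TM}, but it is invoked in the proof of
\cite[Lemma 3.2]{TM}. To see that it cannot be omitted, take $T=3$, $\nu(E)=1$,
$B=N_3=1$, $N_2=-2$, $\bar N_2=2$ and $\xi=0$. For $c\in\R$, the control
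$u=cW(1)\tilde\mu(E\times(1,2])\mathbf 1_{(2,3]}$ gives
$R=-cW(1)\mathbf 1_{(1,2]}$ and $J=-c^2$. Thus no optimal control exists.

(b) The uniform boundedness of $N_2,\bar N_2$ in \cite[Assumption 2.1]{TM} must
be read in $(s,e)$, as the finiteness of the cost in \cite[Lemma 2.2]{TM}
requires. A bound in $L^2(\nu)$ is not enough. Indeed, if $\nu$ is Lebesgue
measure on $(0,1]$, $N_3=1$, $N_2(s,\theta)=\theta^{-1/3}$ and
$\xi=\int_0^T\!\int_E\theta^{-1/3}\tilde\mu(d\theta,ds)$, then every control
has infinite cost.
\end{rmk}

Define $V,H,\bar H,N,\bar N$ on $\Theta$ by
\[
(V,H,\bar H,N,\bar N)=
\begin{cases}
(Z,C,\bar C,N_1,\bar N_1)&\text{at }*,\\
(R,D,\bar D,N_2,\bar N_2)&\text{on }E.
\end{cases}
\]
Then \eqref{eq:state0} and \eqref{eq:cost0} become
\begin{gather}
dY=\Big(\bA Y+\bB u+\int_\Theta\bH V\dl\Big)ds+V\dM,\qquad Y(T)=\xi,
\label{eq:state}\\
J(t,\xi;u)=\E\Big[\langle\bG Y(t),Y(t)\rangle+\int_t^T\Big(\langle\bQ Y,Y\rangle
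+\int_\Theta\langle\bN V,V\rangle\dl+\langle\bN_3u,u\rangle\Big)ds\Big].
\label{eq:cost}
\end{gather}
The operators $\bG,\bQ,\bN,\bN_3$ are bounded, self-adjoint and nonnegative,
and $\bN_3\ge\delta I$.

\begin{lem}\label{lem:wp}
If $(a,h)$ and $(a',h')$ both satisfy \eqref{eq:bound}, then {\rm(F2)} remains
true with $a\oplus a'$ and $h\oplus h'$ in place of $a$ and $h$.
\end{lem}

\begin{proof}
Let $(Y^0,V^0)$ solve \eqref{eq:linB}. The replacement adds to the drift the
deterministic term $(a'-a)\E[Y]+\int_\Theta(h'-h)\E[V]\dl$. By the uniqueness
in (F2), every solution of the new equation therefore has the form
$(Y^0+y,V^0)$ with $y$ deterministic. Such a pair is a solution exactly when
\[
\dot y=a'y+(a'-a)\E[Y^0]+\int_\Theta(h'-h)\E[V^0]\dl,\qquad y(T)=0,
\]
and this linear equation has a unique solution.

In the forward equation, the mean of any solution must be the solution $z$ of
$\dot z=a'z+\E[f]$, $z(t)=\E[x]$. Substituting $z$ for $\E[k]$ gives an
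equation of the form \eqref{eq:linF}. Its unique solution $k$ does have mean
$z$, since $y=\E[k]-z$ satisfies $\dot y=ay$, $y(t)=0$.
\end{proof}

In particular, each admissible control has a unique state and a finite cost.

\section{Existence and Uniqueness for the Riccati Equations}

The Riccati equations of \cite{TM} are
\begin{align}
\dot P&=AP+PA^\top+PQP-BN_3^{-1}B^\top
-\int_\Theta H(I+PN)^{-1}PH^\top\dl, & P(T)&=0,\label{eq:P}\\
\dot\Pi&=\hat A\Pi+\Pi\hat A^\top+\Pi\hat Q\Pi-\hat B\hat N_3^{-1}\hat B^\top
-\int_\Theta\hat H(I+P\hat N)^{-1}P\hat H^\top\dl, & \Pi(T)&=0.\label{eq:Pi}
\end{align}
In the original symbols, the integral in \eqref{eq:P} is
\[
C(I+PN_1)^{-1}PC^\top+\int_ED(I+PN_2)^{-1}PD^\top\nu(de),
\]
and similarly in \eqref{eq:Pi}. A solution is an absolutely continuous function
$[t,T]\to\R^{n\times n}$, vanishing at $T$, for which the equation makes sense
and holds at almost every $s$. We begin with two lemmas.

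\begin{lem}\label{lem:matrix}
{\rm(i)} For $X,N\in S^n_+$, the matrix $I+XN$ is invertible, $(I+XN)^{-1}X$ is
symmetric, and
\[
0\le(I+XN)^{-1}X\le X .
\]
{\rm(ii)} Let $\Lambda\subset S^n_+$ be compact. Every $X_0\in S^n_+$ is the
center of a closed ball $U\subset\R^{n\times n}$ on which
$X\mapsto(I+XN)^{-1}X$ is defined and Lipschitz, uniformly in $N\in\Lambda$.
\end{lem}

\begin{proof}
Put $\Sigma=X^{1/2}$. Then $\det(I+XN)=\det(I+\Sigma N\Sigma)\ge1$ and
$(I+XN)\Sigma=\Sigma(I+\Sigma N\Sigma)$. Hence
$(I+XN)^{-1}X=\Sigma(I+\Sigma N\Sigma)^{-1}\Sigma$, which gives (i).

The map $(X,N)\mapsto(I+XN)^{-1}X$ is smooth on the open set where
$\det(I+XN)\ne0$. This set contains $\{X_0\}\times\Lambda$, hence also
$U\times\Lambda$ for a small $U$. The derivative is bounded on this compact
set, which gives (ii).
\end{proof}

\begin{lem}\label{lem:ode}
Let $A:[t,T]\to\R^{n\times n}$ and $Q:[t,T]\to S^n_+$ be bounded and
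measurable. Let $F:[t,T]\times S^n_+\to S^n_+$ be measurable in $s$ and locally
Lipschitz in $X$ uniformly in $s$, with $\tr F(s,X)\le c(1+\tr X)$ for a
constant $c$. Then
\begin{equation}\label{eq:X}
\dot X=AX+XA^\top+XQX-F(s,X),\qquad X(T)=0,
\end{equation}
has a solution $X:[t,T]\to S^n_+$.
\end{lem}

\begin{proof}
For $X\in S^n$, let $X^+$ be the nearest point of the closed convex set
$S^n_+$. The map $X\mapsto X^+$ is $1$-Lipschitz. By (F1), equation
\eqref{eq:X} with $F(s,X^+)$ in place of $F(s,X)$ has a maximal solution $X$ in
$S^n$. On its interval of existence put $\Gamma=A+\frac12XQ$, so that
\[
\dot X=\Gamma X+X\Gamma^\top-F(s,X^+).
\]
Let $\partial_s\Psi(s,r)=\Gamma(s)\Psi(s,r)$ and $\Psi(r,r)=I$. Variation of
constants gives
\[
X(s)=\int_s^T\Psi(s,r)\,F\big(r,X(r)^+\big)\,\Psi(s,r)^\top dr\ \ge\ 0 .
\]
Thus $X^+=X$, and $X$ solves \eqref{eq:X}. Since $XQX\ge0$ and $|X|\le\tr X$,
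\[
-\frac{d}{ds}\tr X\le2|A|\,|X|+c(1+\tr X)\le c_1(1+\tr X),
\qquad c_1=c+2\sup|A| .
\]
Hence $|X|\le\tr X\le\exp(c_1T)$, and by (F1) the solution exists on $[t,T]$.
\end{proof}

\begin{thm}\label{thm:riccati}
Under Assumptions \ref{ass:1} and \ref{ass:2}, equations \eqref{eq:P} and
\eqref{eq:Pi} have unique solutions $P$ and $\Pi$. Both take values in $S^n_+$,
and $(I+PN)^{-1}$ and $(I+P\hat N)^{-1}$ are bounded on $[t,T]\times\Theta$.
\end{thm}

\begin{proof}
The values of $N$ and $\hat N$ lie in a compact set $\Lambda\subset S^n_+$. By
Lemma \ref{lem:matrix}, the function
\[
F(s,X)=BN_3^{-1}B^\top+\int_\Theta H(I+XN)^{-1}XH^\top\dl
\]
is nonnegative and locally Lipschitz on $S^n_+$, uniformly in $s$, and
\[
\tr F(s,X)\le\delta^{-1}|B|^2+(\tr X)\int_\Theta|H|^2\dl .
\]
So Lemma \ref{lem:ode} gives a solution $P\ge0$ of \eqref{eq:P}. The two
inverses are bounded because $(X,N)\mapsto(I+XN)^{-1}$ is continuous on the
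compact set $P([t,T])\times\Lambda$. With $P$ known, the two subtracted terms
in \eqref{eq:Pi} are bounded, nonnegative and independent of $\Pi$. A second
application of Lemma \ref{lem:ode} gives a solution $\Pi\ge0$.

Let $P'$ be any solution of \eqref{eq:P}, and let $\tau$ be the smallest time
such that $P'=P$ on $[\tau,T]$. By Lemma \ref{lem:matrix}(ii), the right side
of \eqref{eq:P} is Lipschitz, uniformly in $s$, on a ball of $\R^{n\times n}$
around $P(\tau)$. If $\tau>t$, Gronwall's inequality gives $P'=P$ slightly to
the left of $\tau$, a contradiction. So $P$ is unique, and then $\Pi$ is unique
by (F1).
\end{proof}

\section{Stochastic Hamilton System, Decoupling, and Representation of the
Optimal Control}

Assumptions \ref{ass:1} and \ref{ass:2} are in force throughout this section,
and $\xi\in L^2(\F_T)$ is fixed.

\subsection{Stochastic Hamilton System}

The Hamilton system for $(u,Y,V,k)$, with $u\in\mathcal A[t,T]$, consists of
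the state equation \eqref{eq:state} and
\begin{gather}
dk=-(\bA^\top k+\bQ Y)\,ds-(\bH^\top k+\bN V)\dM,\qquad k(t)=-\bG Y(t),
\label{eq:adj}\\
\bN_3u+\bB^\top k=0 .\label{eq:stat}
\end{gather}

\begin{lem}\label{lem:verify}
If $(u,Y,V,k)$ solves the Hamilton system, then for every
$v\in\mathcal A[t,T]$,
\[
J(t,\xi;v)\ge J(t,\xi;u)+\delta\,\E\int_t^T|v-u|^2ds .
\]
In particular, $u$ is the unique optimal control of Problem \ref{pro}.
\end{lem}

\begin{proof}
Put $u'=v-u$, and let $(Y',V')$ solve \eqref{eq:state} with control $u'$ and
terminal value $0$. The state of $v$ is then $(Y+Y',V+V')$. Apply (F3) to $k$
and $Y'$. The terms containing $\bA$ cancel, as do those containing $\bH$, and
we are left with
\[
\E\langle\bG Y(t),Y'(t)\rangle
=\E\int_t^T\Big(\langle\bB^\top k,u'\rangle-\langle\bQ Y,Y'\rangle
-\int_\Theta\langle\bN V,V'\rangle\dl\Big)ds .
\]
Since $\bB^\top k=-\bN_3u$, this says that the cross terms in the expansion of
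\eqref{eq:cost} at $u+u'$ add up to zero. Hence
$J(t,\xi;v)=J(t,\xi;u)+J(t,0;u')$, and
$J(t,0;u')\ge\delta\,\E\int_t^T|u'|^2ds$.
\end{proof}

\subsection{Decoupling}

With $P$ and $\Pi$ from Theorem \ref{thm:riccati}, put
\[
\bP=P\oplus\Pi,\qquad
\bL=(I+P\bN)^{-1}=(I+PN)^{-1}\oplus(I+P\hat N)^{-1}.
\]
Equations \eqref{eq:P} and \eqref{eq:Pi} are the two blocks of
\begin{equation}\label{eq:bP}
\dot\bP=\bA\bP+\bP\bA^\top+\bP\bQ\bP-\bB\bN_3^{-1}\bB^\top
-\int_\Theta\bH\bL P\bH^\top\dl,\qquad\bP(T)=0 .
\end{equation}
Consider the MF-BSDE
\begin{equation}\label{eq:phi}
d\varphi=\Big((\bA+\bP\bQ)\varphi+\int_\Theta\bH\bL\psi\dl\Big)ds+\psi\dM,
\qquad\varphi(T)=\xi,
\end{equation}
in which $\psi(s,*)$ and $\psi(s,e)$ are the processes $\beta(s)$ and
$\Phi(s,e)$ of \cite{TM}, and the forward equation
\begin{equation}\label{eq:k}
\left\{\begin{aligned}
dk&=-\big(\bA^\top k+\bQ(\bP k+\varphi)\big)ds
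-\big(\bH^\top k+\bN\bL(\psi-P\bH^\top k)\big)\dM,\\
k(t)&=-(I+\bG\bP(t))^{-1}\bG\varphi(t).
\end{aligned}\right.
\end{equation}
Both blocks of $I+\bG\bP(t)$ are invertible by Lemma \ref{lem:matrix}(i).

\begin{lem}\label{lem:decouple}
Equations \eqref{eq:phi} and \eqref{eq:k} have unique solutions. Together with
$k$, the processes
\begin{equation}\label{eq:cand}
u=-\bN_3^{-1}\bB^\top k,\qquad Y=\bP k+\varphi,\qquad
V=\bL(\psi-P\bH^\top k)
\end{equation}
solve the Hamilton system.
\end{lem}

\begin{proof}
As $\bP$ and $\bL$ are bounded, Lemma \ref{lem:wp} applies to \eqref{eq:phi}
and then to \eqref{eq:k}, and
$(u,Y,V)\in\mathcal A[t,T]\times S^2_\F\times M^{\lambda,2}_\F$. With the
notation \eqref{eq:cand}, equation \eqref{eq:k} is exactly \eqref{eq:adj},
including the initial condition. Also \eqref{eq:stat} holds and $Y(T)=\xi$. It
remains to compute $dY$.

We have $Y=Pk+(\Pi-P)\E[k]+\varphi$, and $\E[k]$ is absolutely continuous, its
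derivative being the mean of the drift of $k$. So the coefficient of
$d\mathcal M$ in $dY$ is
\[
\psi-P(\bH^\top k+\bN V)=(I+P\bN)V-P\bN V=V .
\]
By \eqref{eq:bP}, the drift of $Y$ is
\begin{align*}
&\dot\bP k-\bP\big(\bA^\top k+\bQ(\bP k+\varphi)\big)
+(\bA+\bP\bQ)\varphi+\int_\Theta\bH\bL\psi\dl\\
&\qquad=\bA(\bP k+\varphi)-\bB\bN_3^{-1}\bB^\top k
+\int_\Theta\bH\bL(\psi-P\bH^\top k)\dl\\
&\qquad=\bA Y+\bB u+\int_\Theta\bH V\dl .
\end{align*}
This is \eqref{eq:state}.
\end{proof}

\subsection{Representation of the Optimal Control}

We have now reached the theorem of Tang and Meng.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold and that
$\xi\in L^2(\F_T)$. Then the Riccati equations \eqref{eq:P} and \eqref{eq:Pi},
the MF-BSDE \eqref{eq:phi} and the forward equation \eqref{eq:k} have unique
solutions $P$, $\Pi$, $(\varphi,\psi)$ and $k$. Problem \ref{pro} has exactly
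one optimal control, namely
\begin{equation}\label{eq:u}
u(s)=-N_3^{-1}B^\top\big(k(s-)-\E[k(s)]\big)
-(N_3+\bar N_3)^{-1}(B+\bar B)^\top\E[k(s)],\qquad\text{a.e., a.s.}
\end{equation}
The optimal state is given by \eqref{eq:cand}, with $Z=V(\cdot,*)$ and $R=V$
on $E$.
\end{thm}

\begin{proof}
The four equations are uniquely solvable by Theorem \ref{thm:riccati} and Lemma
\ref{lem:decouple}. Formula \eqref{eq:u} is $u=-\bN_3^{-1}\bB^\top k$ written
in blocks. By Lemma \ref{lem:decouple} this control is part of a solution of
the Hamilton system, so by Lemma \ref{lem:verify} it is the unique optimal
control.
\end{proof}

Theorems 4.1 and 4.2 of \cite{TM}, which are steps in the original proof, now
follow as consequences.

\begin{cor}
Under the hypotheses of Theorem \ref{thm:main}, the Hamilton system has exactly
one solution. An admissible control $u$ with state $(Y,V)$ is optimal if and
only if the solution $k$ of \eqref{eq:adj} satisfies \eqref{eq:stat}.
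\end{cor}

\begin{proof}
A solution exists by Lemma \ref{lem:decouple}. In any solution, $u$ is the
unique optimal control by Lemma \ref{lem:verify}, and $u$ determines $(Y,V)$
and then $k$ by Lemma \ref{lem:wp}. Both assertions follow.
\end{proof}

\begin{rmk}\label{rmk:misprints}
Written out in blocks, \eqref{eq:P}, \eqref{eq:Pi} and \eqref{eq:phi} are the
equations of \cite{TM}. Here we pass over evident slips, such as $\bar PN_2$
for $P\bar N_2$, and $\langle\bar N_3u,u\rangle$ for $\langle N_3u,u\rangle$ in
the cost. The remaining two formulas differ from the printed statement of
\cite[Theorem 4.3]{TM} as follows.

(a) The control is printed there as
\[
-N_3^{-1}B^\top(k+\E[k])
-N_3^{-1}\bar N_3(N_3+\bar N_3)^{-1}(B+\bar B)^\top\E[k].
\]
The proof in \cite{TM} requires it to satisfy \eqref{eq:stat}, whose only
solution is \eqref{eq:u}. For $T=1$ and $B=N_3=G=\xi=1$ we have $k=-\frac12$.
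The printed formula gives $u=1$, with cost $1$, whereas \eqref{eq:u} gives
$u=\frac12$, with cost $\frac12$.

(b) In the forward equation printed there, the terms in $\beta$ and $\Phi$ have
the sign opposite to that in \eqref{eq:k}, and one jump term has an extra
factor $2$. Substituting the expressions for $Y,Z,R$ given in \cite{TM} into
\eqref{eq:adj} yields \eqref{eq:k}. For $T=1$, $B=N_1=N_3=1$ and $\xi=W(1)$,
the unique optimal control is $u(s)=\int_0^s(2-r)^{-1}dW(r)$, whereas the
printed signs give $-u$.
\end{rmk}

\end{document}
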